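\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\lr}{\mathrm{lr}}
\newcommand{\rr}{\mathrm{rr}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Sharp convergence rates of Gauss-type quadrature\\ for matrix inverse forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case convergence of the Gauss-Radau and Gauss-Lobatto bounds on $u^\top A^{-1}u$ for positive definite $A$, allowing the prescribed nodes to be arbitrarily loose bounds on the spectrum. For each rule, and for the width of the Gauss-Radau enclosure, we prove a closed-form relative error bound that holds at every iteration. Each bound has the exact asymptotic rate and constant, and is within an absolute factor of the worst case for all values of the parameters. Compared with the estimates of Li, Sra and Jegelka, the exponent doubles and the condition number disappears from the prefactor. We also show that no deterministic method using as many matrix-vector products certifies a narrower interval in the worst case. As an application, we bound the expected cost of a transition in retrospective sampling from determinantal point processes.
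\end{abstract}

\section{Introduction}
Many algorithms on kernels, covariances and graphs take decisions that depend on an inverse form $g=u^\top A^{-1}u$ with $A$ symmetric positive definite. To take these decisions correctly, it is enough to enclose $g$ in a short interval. Gauss-type quadrature produces such intervals from the Lanczos process, at the cost of one product with $A$ per iteration. The cost of a decision is therefore governed by how fast the intervals shrink.

Suppose that the spectrum of $A$ lies in $[a,b]$, and that the quadrature is given only the estimates $0<\mu\le a$ and $\nu\ge b$. Write
\[
\kappa=\frac ba,\qquad \kappa^+=\frac b\mu,\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\]
Li, Sra and Jegelka \cite[Thms.~5 and 8, Cor.~9]{LSJ} proved that after $i$ iterations the relative errors of the right Gauss-Radau, left Gauss-Radau and Gauss-Lobatto rules are at most
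\begin{equation}\label{eq:old}
2\rho^i,\qquad 2\kappa^+\rho^i,\qquad 2\kappa^+\rho^{i-1},
\end{equation}
respectively. A later inequality of Meurant and Tich\'y \cite{MT19} leads to $4\kappa^+\rho^{2i}$ for the left rule. These estimates leave open whether an upper bound must pay the factor $\kappa^+$, what a poor choice of $\mu$ or $\nu$ really costs, and how wide the enclosure can be.

\paragraph{Contributions.} We answer these questions as follows.
\begin{itemize}
\item[--] We prove explicit bounds for all three rules and for the width of the enclosure (Theorems~\ref{thm:lower}--\ref{thm:gap}). For left Gauss-Radau the bound is
\[
\frac{\bigl(\sqrt{a(b-\mu)}+\sqrt{b(a-\mu)}\bigr)^2}{\mu(b-a)}\cdot\frac{4\rho^{2i+1}}{(1-\rho^{2i+1})^2}
\;\le\;\frac{16a}{\mu}\cdot\frac{\rho^{2i}}{(1-\rho^{2i+1})^2}.
\]
Thus $b/\mu$ is replaced by $a/\mu$, which measures only the quality of the estimate $\mu$.
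\item[--] We show that all four bounds are asymptotically exact, constants included. At every iteration they exceed the worst case by a factor of at most $4$ for the Gauss-Radau rules and at most $16$ otherwise (Theorem~\ref{thm:sharp}).
\item[--] We show that the same worst-case quantities are the best constants for comparing each rule with an earlier Gauss iterate on the same input (Theorem~\ref{thm:delay}).
\item[--] We show that the Gauss-Radau worst cases are optimal among deterministic matrix-vector algorithms (Theorem~\ref{thm:optimal}). We also bound the expected cost of a retrospective comparison (Corollary~\ref{cor:cost}).
\end{itemize}

\paragraph{Related Work.}
The error of the Gauss rule is the squared $A$-norm error of conjugate gradients \cite{GM}. Its worst relative value $4\rho^{2i}/(1+\rho^{2i})^2$ is classical, and we use Greenbaum's way of constructing extremal inputs \cite{Gr}. The exponent $2i$ is therefore not new in itself. Meurant and Tich\'y \cite[(12) and (14)]{MT19} bound the difference between the left Gauss-Radau and Gauss values by $\mu^{-1}\|p(A)u\|^2$, for any polynomial $p$ of degree at most $i$ with $p(0)=1$. Inserting the Chebyshev polynomial gives the estimate $4\kappa^+\rho^{2i}$ quoted above. In \cite{MT23} they analyze how an inexact $\mu$ delays the upper bound. Zimmerling, Druskin and Simoncini \cite{ZDS} prove monotonicity for block rules.

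When $\mu=a$ and $\nu=b$, the problem belongs to the theory of Stieltjes continued fractions \cite{HP,Gragg}, and we regard this case as essentially classical. Closest to our method is the work of Beckermann, Bisch and Luce \cite{BBL}, who bound relative errors of rational interpolants of Markov functions through a weighted Chebyshev problem. We use the same reduction. Their weights are reciprocals of polynomials, for which the extremal polynomials are explicit.

Our weights instead have zeros outside $[a,b]$. With one such zero the problem is already equivalent to Achieser's problem on two symmetric intervals, whose solution involves elliptic functions \cite{Ach}. The asymptotics of weighted Chebyshev problems go back to Bernstein \cite{Bern}. Christiansen, Simon and Zinchenko \cite{CSZ} give bounds at finite degree for reciprocal polynomial weights, and asymptotic bounds for general weights; see also \cite{AZ}. Our main technical contributions are a bound at \emph{every} degree that retains Bernstein's constant (Lemma~\ref{lem:key}), and the reduction of the enclosure width to a family of such problems, which we then optimize (Lemmas~\ref{lem:worst} and~\ref{lem:mix}).

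\section{Motivating Applications}\label{sec:motiv}
\textbf{Determinantal point processes.} A Metropolis step for a kernel $L$ compares $L_{y,Y}L_Y^{-1}L_{Y,y}$ with $L_{y,y}-U$, where $U$ is uniform on $(0,1)$. The retrospective sampler of \cite{LSJ} refines the two Gauss-Radau bounds until the threshold falls outside them. Its cost depends on the width of the enclosure. Since $L_Y$ changes along the chain, it is natural to use spectral estimates that are cheap and loose.

\textbf{Stopping conjugate gradients.} The left Gauss-Radau rule certifies that conjugate gradients has reached a given accuracy, but the certificate can arrive well after the accuracy itself \cite{MT23}. Theorem~\ref{thm:delay} bounds this delay independently of the accuracy.

\section{Background on Gauss Quadrature}\label{sec:back}
We work in exact arithmetic and fix $0<\mu\le a<b\le\nu<\infty$. The numbers $\mu$ and $\nu$ are called $\lambda_{\min}$ and $\lambda_{\max}$ in \cite{LSJ}. Let $\alpha$ be the finitely supported measure on $[a,b]$ with $u^\top f(A)u=\int f\,d\alpha$ for all $f$. If $\alpha$ has at most $i$ atoms, Lanczos terminates within $i$ steps and yields $g$ exactly. Whenever we speak of iteration $i$, we therefore assume that $\alpha$ has more than $i$ atoms.

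After $i$ products with $A$, Lanczos has produced the $i\times i$ Jacobi matrix $J_i$ and the next off-diagonal entry. The Gauss value is $g_i=\|u\|^2e_1^\top J_i^{-1}e_1$. The Gauss-Radau matrices $J_i^\lr$ and $J_i^\rr$ agree with $J_{i+1}$ except in the last diagonal entry, which is chosen to make $\mu$, respectively $\nu$, an eigenvalue. The Gauss-Lobatto matrix $J_i^\lo$ also changes the last off-diagonal entry, so that both are eigenvalues. These matrices define $g_i^\lr$, $g_i^\rr$ and $g_i^\lo$ by the same formula.

To each rule we attach an integer $k$ and a polynomial $w\ge0$ on $[a,b]$:
\begin{center}
\begin{tabular}{llll}
\toprule
Rule & $k$ & $w(x)$ & Relative error\\
\midrule
Gauss & $i$ & $1$ & $\eps_i=(g-g_i)/g$\\
Right Gauss-Radau & $i$ & $w^\rr=1-x/\nu$ & $\eps_i^\rr=(g-g_i^\rr)/g$\\
Left Gauss-Radau & $i$ & $w^\lr=x/\mu-1$ & $\eps_i^\lr=(g_i^\lr-g)/g$\\
Gauss-Lobatto & $i-1$ & $w^\lo=w^\lr w^\rr$ & $\eps_i^\lo=(g_i^\lo-g)/g$\\
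\bottomrule
\end{tabular}
\end{center}
We use the following standard facts \cite[Ch.~6]{GM}. Each rule is integration against a positive measure $\hat\alpha$, supported on the zeros of $w$ and on $k$ \emph{free nodes} in $[a,b]$. The measures $\alpha$ and $\hat\alpha$ agree on polynomials of degree less than $2k+\deg w$.

The relative width of the enclosure $[g_i^\rr,g_i^\lr]$ is $\eps_i^\gap=\eps_i^\lr+\eps_i^\rr$. For $\bullet\in\{\rr,\lr,\lo,\gap\}$, the \emph{worst case} $W_i^\bullet$ is the supremum of $\eps_i^\bullet$ over all $u$ and all $A$, of any size, with spectrum in $[a,b]$. Requiring $a$ and $b$ to be eigenvalues does not change it, since one can append eigenvectors orthogonal to $u$.

\section{Main Theoretical Results}\label{sec:main}
We state the results here and prove them in Appendix~\ref{app:proofs}. Throughout, $i\ge1$. A prescribed node $\tau\in\{\mu,\nu\}$ enters the bounds only through the number
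\[
\gamma_\tau=\frac{\bigl(\sqrt{a\,|b-\tau|}+\sqrt{b\,|a-\tau|}\bigr)^2}{\tau(b-a)}\ \ge\ 1,
\]
which equals $1$ when $\tau$ is an endpoint of $[a,b]$. Since $\rho=(b-a)/(\sqrt a+\sqrt b)^2$, we have
\begin{equation}\label{eq:gamma}
\rho\gamma_\mu<4a/\mu,\qquad \rho\gamma_\nu<1.
\end{equation}

\subsection{Lower Bounds}
\begin{theorem}[Right Gauss-Radau]\label{thm:lower}
For every $i$,
\[
\frac{g-g_i^\rr}{g}\le B_i^\rr:=\frac{4\gamma_\nu\rho^{2i+1}}{(1+\gamma_\nu\rho^{2i+1})^2}.
\]
\end{theorem}
As $\nu$ grows from $b$ to infinity, $\gamma_\nu$ goes from $1$ to $1/\rho$. In the worst case, exact knowledge of $b$ is thus worth half a Gauss iteration.

\subsection{Upper Bounds}
\begin{theorem}[Left Gauss-Radau and Gauss-Lobatto]\label{thm:upper}
For every $i$,
\[
\frac{g_i^\lr-g}{g}\le B_i^\lr:=\frac{4\gamma_\mu\rho^{2i+1}}{(1-\rho^{2i+1})^2},
\qquad
\frac{g_i^\lo-g}{g}\le B_i^\lo:=\frac{4\gamma_\mu\gamma_\nu\rho^{2i}}{(1-\gamma_\nu\rho^{2i})^2}.
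\]
\end{theorem}
To compare with earlier estimates, put $\theta=\log(1/\rho)$, so that $B_i^\lr=\gamma_\mu/\sinh^2((i+\frac12)\theta)$. From $\gamma_\mu\le4(\kappa^+-1)/(\kappa-1)$ and $\sinh^2(\theta/2)=1/(\kappa-1)$ we get
\[
B_i^\lr\le\frac{4}{(1+\sqrt\kappa\tanh i\theta)^2}\cdot\frac{\kappa^+}{\cosh^2 i\theta}.
\]
The second factor is at most $\min\{2\kappa^+\rho^i,\,4\kappa^+\rho^{2i}\}$. The first is always less than $1$, and has order $1/\min\{i^2,\kappa\}$.

\subsection{Width of the Enclosure}
Adding the two Gauss-Radau bounds gives the constant $\gamma_\mu+\gamma_\nu$. This is not optimal, because the two rules have different worst inputs.
\begin{theorem}[Width]\label{thm:gap}
For every $i$,
\[
\frac{g_i^\lr-g_i^\rr}{g}\le B_i^\gap:=\frac{4\Gamma\rho^{2i+1}}{(1-\rho^{2i+1})^2},
\qquad\text{where}\quad
\Gamma=\frac{\gamma_\mu\gamma_\nu(\gamma_\mu+\gamma_\nu)}{1+\gamma_\mu\gamma_\nu}.
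\]
\end{theorem}

\subsection{Sharpness of the Rates}
\begin{theorem}[Sharpness]\label{thm:sharp}
Let $\bullet\in\{\rr,\lr,\lo,\gap\}$.
\begin{enumerate}
\item[(i)] If $\mu=a$ and $\nu=b$, then $W_i^\bullet=B_i^\bullet$ for every $i$.
\item[(ii)] If $\mu<a$ and $\nu>b$, then $W_i^\bullet/B_i^\bullet\to1$ as $i\to\infty$.
\item[(iii)] For all $\mu,a,b,\nu$ and $i$, we have $W_i^\bullet\ge B_i^\bullet/4$ if $\bullet\in\{\rr,\lr\}$, and $W_i^\bullet\ge B_i^\bullet/16$ if $\bullet\in\{\lo,\gap\}$.
\end{enumerate}
\end{theorem}

On a favorable spectrum the Gauss rule converges much faster than $\rho^{2i}$. The next result transfers any such gain to the other rules. We set $g_0=0$, so that $\eps_0=1$.
\begin{theorem}[Comparison with Gauss]\label{thm:delay}
For every input, every $j\ge0$ and $\bullet\in\{\rr,\lr,\lo,\gap\}$,
\[
\eps_{i+j}^\bullet\le W_i^\bullet\,\eps_j\le B_i^\bullet\,\eps_j .
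\]
For each pair $(i,j)$, the constant $W_i^\bullet$ is the smallest possible.
\end{theorem}
In particular, $B_i^\gap\le1$ once $i\ge\theta^{-1}\arsinh\sqrt\Gamma$. We have $\theta\ge2/\sqrt\kappa$, and \eqref{eq:gamma} gives $\rho\Gamma\le5a/\mu$. Hence any accuracy reached by the Gauss rule is certified $O(\sqrt\kappa\log(2a/\mu))$ iterations later.

\medskip\noindent\textbf{Remark.} Theorems~\ref{thm:lower}--\ref{thm:gap} hold with the same constants for Stieltjes functions of $A$, such as $A^{-1/2}$; see Appendix~\ref{app:stieltjes}.

\subsection{A Numerical Comparison}
Take $\kappa=10^4$ and $\mu=a/10$, and ask for $\eps_i^\lr\le10^{-3}$. Estimate \eqref{eq:old} guarantees this after $956$ iterations, and $4\kappa^+\rho^{2i}$ after $496$. Theorem~\ref{thm:upper} guarantees it after $298$. By Theorem~\ref{thm:sharp}(iii), no guarantee below $264$ is possible.

\section{Algorithmic Results and Applications}\label{sec:algo}
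The two results of this section are proved in Appendix~\ref{app:algo}.

\subsection{Optimality of Gauss-Radau Quadrature}
Call an algorithm \emph{certifying} if, given $u$ and access to products with $A$, it returns an interval $[\underline g,\overline g]$ that contains $u^\top A^{-1}u$ for every symmetric $A$ with spectrum in $[\mu,\nu]$.
\begin{theorem}\label{thm:optimal}
Consider a deterministic certifying algorithm in dimension $N\ge2i+1$ that uses at most $i$ adaptively chosen products. Over inputs with spectrum in $[a,b]$,
\[
\sup\frac{g-\underline g}{g}\ge W_i^\rr,\qquad
\sup\frac{\overline g-g}{g}\ge W_i^\lr,\qquad
\sup\frac{\overline g-\underline g}{g}\ge W_i^\gap.
\]
\end{theorem}
The factors $\gamma_\nu$, $\gamma_\mu$ and $\Gamma$ are therefore the asymptotic price of loose spectral estimates for the best such algorithm.

\subsection{Retrospective Comparisons}
To compare $g$ with a threshold $\tau$, the method of \cite{LSJ} iterates until $\tau\notin[g_i^\rr,g_i^\lr)$ or Lanczos terminates. Let $T$ be the number of iterations used.
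\begin{corollary}[Expected cost]\label{cor:cost}
Fix $A$ and $u$, and let $\tau$ be random with density at most $\Delta$. Then
\[
\mathbb E\,T\le1+\frac{\sqrt\kappa}{2}\Bigl(\frac12+\arsinh\sqrt{5\Delta g\,a/\mu}\Bigr).
\]
\end{corollary}
For the sampler of Section~\ref{sec:motiv} we have $\Delta=1$ and $g\le L_{y,y}$. If $L_{y,y}\le1$ and $\mu\ge a/2$, a transition costs at most $1+1.2\sqrt\kappa$ products with $L_Y$ in expectation. The same calculation with a prefactor $\kappa^+$ gives only $O(\sqrt\kappa\log(2\kappa))$.

\section{Conclusion}
We have found the worst-case rates and constants of Gauss-Radau and Gauss-Lobatto quadrature for inverse forms, and of the Gauss-Radau enclosure. When the spectral estimates are loose, our closed forms are exact only in the limit; at a finite iteration the exact value is the minimax quantity of Lemma~\ref{lem:worst}. We have not treated rounding errors or randomized algorithms.

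\appendix
\section{Further Background on Gauss Quadrature}\label{app:back}
This appendix turns quadrature errors into extremal problems for polynomials. The arguments are standard (compare \cite{BBL,Gr}), and we include them in the form we need.

Let $\cP_k$ be the set of real polynomials $p$ of degree at most $k$ with $p(0)=1$. Let $w$ be continuous on $[a,b]$ and positive on $(a,b)$, and let $\sigma$ be a finitely supported positive measure on $[a,b]$. Define
\[
E_k(w,\sigma)=\min_{p\in\cP_k}\int wp^2\,d\sigma,\qquad
M_k(w)=\min_{p\in\cP_k}\max_{[a,b]}wp^2 .
\]
We describe an input by the probability measure $d\sigma=d\alpha/(gx)$. Every finitely supported probability measure on $[a,b]$ arises in this way, from a diagonal $A$.

\begin{lemma}\label{lem:var}
The relative error of the rule with data $(k,w)$ equals $E_k(w,\sigma)$. The minimum is attained by the polynomial whose zeros are the free nodes.
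\end{lemma}
\begin{proof}
For $p\in\cP_k$, the polynomial $(wp^2-w(0))/x$ has degree less than $2k+\deg w$, so the rule integrates it exactly. With $\hat g=\int d\hat\alpha/x$, this gives
\[
w(0)(g-\hat g)=\int\frac{wp^2}{x}\,d\alpha-\int\frac{wp^2}{x}\,d\hat\alpha .
\]
The last integral is nonnegative, and is zero when $p$ vanishes at the free nodes. Finally, $w(0)=1$ for Gauss and right Gauss-Radau, and $w(0)=-1$ for the other two rules.
\end{proof}

Suppose that $\sigma$ has exactly $k+1$ atoms $x_0<\dots<x_k$, with masses $\sigma_j$, and that $w(x_j)>0$. Let $L_j=\prod_{l\ne j}x_l/(x_l-x_j)$, which has sign $(-1)^j$. The constraint $p(0)=1$ reads $\sum_jL_jp(x_j)=1$, so Cauchy--Schwarz gives
\begin{equation}\label{eq:atoms}
\frac1{E_k(w,\sigma)}=\sum_{j=0}^k\frac{L_j^2}{w(x_j)\sigma_j}.
\end{equation}

\begin{lemma}\label{lem:dual}
(a) Suppose that $p\in\cP_k$ alternates in sign at $k+1$ points of $[a,b]$, and that $wp^2\ge M>0$ at these points. Then $M_k(w)\ge M$.

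(b) The maximum of $E_k(w,\sigma)$ over probability measures $\sigma$ is $M_k(w)$. It is attained by a measure with $k+1$ atoms.
\end{lemma}
\begin{proof}
Clearly $E_k(w,\sigma)\le M_k(w)$ for probability measures. For the points in (a), put $\Lambda=\sum_j|L_j|/\sqrt{w(x_j)}$. Then $1=|\sum_jL_jp(x_j)|\ge\sqrt M\Lambda$. By \eqref{eq:atoms}, the masses $\sigma_j=|L_j|/(\Lambda\sqrt{w(x_j)})$ give $E_k(w,\sigma)=\Lambda^{-2}\ge M$. This proves (a).

The alternation theorem \cite[Thm.~2.1]{CSZ}, for the weight $\sqrt w$, states that the polynomial attaining $M_k(w)$ satisfies the hypothesis of (a) with $M=M_k(w)$. The measure just constructed then proves (b).
\end{proof}

\section{Proofs for Main Theoretical Results}\label{app:proofs}
\subsection{Reduction to weighted Chebyshev problems}
The width is a sum of two minima with different minimizers. We express it through a single weight that depends on a parameter. For $\mu<a$, $\nu>b$ and $0\le s\le1$, let
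\[
\ell_s=s^2w^\rr+(1-s)^2w^\lr,\qquad w_s=w^\lr w^\rr/\ell_s .
\]

\begin{lemma}\label{lem:worst}
We have $W_i^\rr=M_i(w^\rr)$, $W_i^\lr=M_i(w^\lr)$ and $W_i^\lo=M_{i-1}(w^\lo)$. The suprema $W_i^\rr$, $W_i^\lr$ and $W_i^\gap$ may be restricted to inputs with exactly $i+1$ atoms. If $\mu<a$ and $\nu>b$, then
\[
W_i^\gap=\sup_{0\le s\le1}M_i(w_s).
\]
\end{lemma}
\begin{proof}
The claims on single rules follow from Lemmas~\ref{lem:var} and~\ref{lem:dual}(b). For Gauss-Lobatto the extremal measure has only $i$ atoms. Mixing it with one further atom of mass $\delta$ gives an error of at least $(1-\delta)M_{i-1}(w^\lo)$, which suffices.

For the width, replace $\alpha$ by its Gauss rule with $i+1$ nodes. This measure is supported in $[a,b]$ and has the same mass and the same $J_{i+1}$. Hence $g_i^\lr$ and $g_i^\rr$ do not change, while $g$ is replaced by $g_{i+1}\le g$. So $\eps_i^\gap$ does not decrease.

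Now let $\sigma$ have $i+1$ atoms. Since $1/w_s=s^2/w^\lr+(1-s)^2/w^\rr$, formula \eqref{eq:atoms} gives
\[
\frac1{E_i(w_s,\sigma)}=\frac{s^2}{\eps_i^\lr}+\frac{(1-s)^2}{\eps_i^\rr}.
\]
The minimum of the right side over $s\in[0,1]$ is $1/(\eps_i^\lr+\eps_i^\rr)$. Thus $\eps_i^\gap=\max_sE_i(w_s,\sigma)$. Take the supremum over $\sigma$, exchange the two suprema, and apply Lemma~\ref{lem:dual}(b).
\end{proof}

\subsection{A bound at every degree}
In this subsection $\mu<a$ and $\nu>b$. We use the Joukowski map
\[
x(z)=\frac{a+b}2-\frac{b-a}4\Bigl(z+\frac1z\Bigr).
\]
It sends the unit circle onto $[a,b]$. It maps $(0,1)$ increasingly onto $(-\infty,a)$, and $(-1,0)$ increasingly onto $(b,\infty)$. We have $x(\rho)=0$. Define $r\in(\rho,1)$ and $q\in(0,1)$ by $x(r)=\mu$ and $x(-q)=\nu$. For $-1<c<1$, put
\[
D_c(z)=(1-cz)(1-c/z),\qquad \phi_c(z)=\frac{z-c}{1-cz}.
\]
On the circle $D_c=|1-cz|^2$, and for $c\ne0$ we have $x(z)-x(c)=\frac{b-a}{4c}D_c(z)$. For fixed $z\in(-1,1)$, the value $\phi_c(z)$ decreases in $c$.

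Suppose that $w(x(z))=|h(z)|^2$ on the circle, where $h$ is a real rational function with no zeros or poles in the closed unit disk. Such an $h$ is unique up to sign. The \emph{Szeg\H{o} factor} $S(w)=h(\rho)^2$ is therefore well defined and multiplicative. For an affine function $\ell>0$ on $[a,b]$ we may take $h=\frac12\bigl(\sqrt{\ell(a)}(1+z)+\sqrt{\ell(b)}(1-z)\bigr)$, which gives
\begin{equation}\label{eq:S}
S(\ell)=\rho\,\frac{\bigl(\sqrt{b\,\ell(a)}+\sqrt{a\,\ell(b)}\bigr)^2}{b-a}.
\qquad\text{In particular,}\quad S(w^\lr)=\rho\gamma_\mu,\quad S(w^\rr)=\rho\gamma_\nu .
\end{equation}
Computing these two factors instead from $w^\lr=-D_r(z)/D_r(\rho)$ and $w^\rr=D_{-q}(z)/D_{-q}(\rho)$ shows that
\begin{equation}\label{eq:blaschke}
\gamma_\mu=-1/\phi_r(\rho),\qquad \gamma_\nu=1/\phi_{-q}(\rho).
\end{equation}
Finally, a nonzero affine function $\ell$ that is nonnegative on $[\mu,\nu]$ is a positive multiple of $D_c$ for one $c\in[-q,r]$. Indeed, $c=0$ if $\ell$ is constant, and otherwise $x(c)$ is the zero of $\ell$.

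\begin{lemma}\label{lem:key}
Let $\ell$ and $c$ be as above, and let $w=w^\lr w^\rr/\ell$. For every $k\ge0$,
\[
M_k(w)\le\frac{4S(w)\rho^{2k}}{(1-t_k)^2},\qquad\text{where}\quad t_k=\gamma_\nu\,\phi_c(\rho)\,\rho^{2k+1}\le\rho^{2k+1}.
\]
Moreover, $M_k(w)\rho^{-2k}\to4S(w)$ as $k\to\infty$.
\end{lemma}
The limit is a case of Bernstein's asymptotic formula, and the proof starts from the classical Bernstein--Szeg\H{o} function. For our weights that function has poles at $\mu$ and $\nu$. We cancel each pole against a real zero, and control the loss by a monotonicity argument.

\begin{proof}
The inequality $t_k\le\rho^{2k+1}$ follows from \eqref{eq:blaschke} and $c\ge-q$. After scaling $w$, we may assume that $w=|h|^2$ with
\[
h(z)=\frac{(1-rz)(1+qz)}{1-cz}.
\]
A small change of $c$ multiplies $w$, and hence $M_k(w)$, by a factor close to $1$, uniformly in $k$. So it suffices to treat $-q<c<r$. Put $m=2k+1$ and
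\[
t(z)=z^m\frac{\phi_c(z)}{\phi_{-q}(z)},\qquad F(z)=-\frac{t(z)}{\phi_r(z)}.
\]
Then $t(\rho)=t_k$, and $t(z)\le z^m<1$ on $(0,r)$.

\emph{Step 1: a test polynomial.} Since $h(z)/h(1/z)=z\phi_c/(\phi_r\phi_{-q})$, we have
\[
R(z):=\frac{z^{-k}}{h(z)}+\frac{z^k}{h(1/z)}=\frac{z^{-k}}{h(z)}\bigl(1-F(z)\bigr).
\]
On the circle, $R$ is real and $wR^2\le4$. The Laurent polynomial
\[
D_rD_{-q}R=z^{-k}(1-cz)(1-r/z)(1+q/z)+z^k(1-c/z)(1-rz)(1+qz)
\]
is invariant under $z\mapsto1/z$. Hence $(x-\mu)(\nu-x)R$ is a real polynomial in $x=x(z)$ of degree at most $k+2$.

The function $F$ is continuous on $(-q,r)$ and vanishes at $0$. It tends to $+\infty$ at both ends of this interval; at $-q$ we use that $m$ is odd. So there are points $-q<z_2<0<z_1<r$ with $F(z_1)=F(z_2)=1$. Their images $x_1=x(z_1)<\mu$ and $x_2=x(z_2)>\nu$ are zeros of the polynomial above. Therefore
\begin{equation}\label{eq:P}
P(x)=R\cdot\frac{x-\mu}{x-x_1}\cdot\frac{\nu-x}{x_2-x}
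\end{equation}
is a polynomial of degree at most $k$. On $[a,b]$ both fractions are positive. The first is at most its value at $b$, and the second is at most its value at $0$. Thus
\[
wP^2\le4C^2\ \text{ on }[a,b],\qquad\text{where}\quad C=\frac{b-\mu}{b-x_1}\cdot\frac{\nu}{x_2}.
\]
For $0<z<r$ define
\[
Q(z)=\bigl(1-F(z)\bigr)\frac{(x(z)-\mu)(b-x_1)}{(x(z)-x_1)(b-\mu)},
\]
whose singularity at $z_1$ is removable. Then $P(0)=C\rho^{-k}Q(\rho)/h(\rho)$. The polynomial $P/P(0)$ gives the claimed bound once we show that
\begin{equation}\label{eq:Q}
Q(z)\ge1-t(z)\qquad(0<z<r).
\end{equation}

\emph{Step 2: proof of \eqref{eq:Q}.} On $(0,r)$ define
\[
y(z)=\frac{\mu-x(z)}{b-x(z)}=\frac{(r-z)(1-rz)}{r(1+z)^2},\qquad
d(z)=\frac{(1-r)(1-rz)}{r(1+z)},\qquad
\Omega=\frac{t\,d}{1-t}.
\]
The function $y$ is positive and strictly decreasing. Direct calculation gives
\[
\frac{(x(z)-x_1)(b-\mu)}{(x(z)-\mu)(b-x_1)}=1-\frac{y(z_1)}{y(z)},
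\qquad
Fy=t\,\frac{(1-rz)^2}{r(1+z)^2}=t\,(y+d).
\]
The second identity says that $(1-F)y=(1-t)(y-\Omega)$. In particular, $\Omega(z_1)=y(z_1)>0$. For $z\ne z_1$ we obtain
\begin{equation}\label{eq:Q2}
Q(z)=\bigl(1-t(z)\bigr)\Bigl(1+\frac{\Omega(z_1)-\Omega(z)}{y(z)-y(z_1)}\Bigr).
\end{equation}
If $0<z\le c$, then $t(z)\le0$, so $\Omega(z)\le0$. In particular, $z_1>\max\{0,c\}$. On the interval $\max\{0,c\}<z<r$ we use
\[
\frac1{t}-1=(z^{-m}-1)+\frac{(q+c)(1-z^2)}{z^m(1+qz)(z-c)}
\]
to write
\[
\frac1{\Omega(z)}=\frac r{1-r}\cdot\frac{1-z}{1-rz}
\Biggl[\sum_{j=1}^m\frac{1+z}{z^j}+\frac{q+c}{1+qz}\cdot\frac{1+z}{z^m}\cdot\frac{1+z}{z-c}\Biggr].
\]
Every fraction here is positive and nonincreasing in $z$, so $\Omega$ is nondecreasing on this interval. Altogether, $\Omega(z)\le\Omega(z_1)$ for $0<z<z_1$, and $\Omega(z)\ge\Omega(z_1)$ for $z_1<z<r$. The quotient in \eqref{eq:Q2} is therefore nonnegative. This proves \eqref{eq:Q} for $z\ne z_1$, and continuity gives it at $z_1$.

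\emph{Step 3: the limit.} Each linear factor in $h$ has positive real part on the circle and is real at $\pm1$. Along the upper semicircle, the argument of $z^{-k}/h(z)$ thus moves continuously from $0$ to $-k\pi$. So $\sqrt w\,R$ takes the values $\pm2$ alternately at $k+1$ points of $[a,b]$.

As $k\to\infty$, $F$ tends to zero locally uniformly on $(-q,r)$. Hence $x_1\to\mu$ and $x_2\to\nu$. Both fractions in \eqref{eq:P} then tend to $1$ uniformly on $[a,b]\cup\{0\}$, and $\rho^kh(\rho)P(0)\to1$. Lemma~\ref{lem:dual}(a), applied to $P/P(0)$, gives $\liminf M_k(w)\rho^{-2k}\ge4S(w)$. Since $t_k\to0$, the upper bound completes the proof.
\end{proof}

It remains to find the largest Szeg\H{o} factor in the family $w_s$. Write $\gamma_\mu=e^{2\xi}$ and $\gamma_\nu=e^{2\eta}$. Then
\begin{equation}\label{eq:hyp}
\frac{a\,w^\lr(b)}{b-a}=\cosh^2\xi,\quad
\frac{b\,w^\lr(a)}{b-a}=\sinh^2\xi,\qquad
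\frac{b\,w^\rr(a)}{b-a}=\cosh^2\eta,\quad
\frac{a\,w^\rr(b)}{b-a}=\sinh^2\eta.
\end{equation}
Indeed, in each pair the left sides differ by $1$, and their square roots add up to $\sqrt{\gamma_\mu}$ or $\sqrt{\gamma_\nu}$. These identities also hold when $\mu=a$ or $\nu=b$.

\begin{lemma}\label{lem:mix}
We have $\max_{0\le s\le1}S(w_s)=\rho\Gamma$.
\end{lemma}
\begin{proof}
By \eqref{eq:S} and \eqref{eq:hyp}, $\sqrt{S(\ell_s)/\rho}=\|X\|+\|Y\|$, where
\[
X=\bigl(s\cosh\eta,\ (1-s)\sinh\xi\bigr),\qquad Y=\bigl(s\sinh\eta,\ (1-s)\cosh\xi\bigr).
\]
The vectors $X_0=(\cosh\xi,\sinh\eta)$ and $Y_0=(\sinh\xi,\cosh\eta)$ both have squared length $\cosh(\xi+\eta)\cosh(\xi-\eta)$. For every $s$ we have $X\cdot X_0+Y\cdot Y_0=\cosh(\xi+\eta)$. By Cauchy--Schwarz,
\[
\frac{S(\ell_s)}\rho\ge\frac{\cosh(\xi+\eta)}{\cosh(\xi-\eta)}=\frac{1+\gamma_\mu\gamma_\nu}{\gamma_\mu+\gamma_\nu}.
\]
Equality holds at $s=\sinh2\xi/(\sinh2\xi+\sinh2\eta)$, where $X$ and $Y$ are positive multiples of $X_0$ and $Y_0$. The claim follows from $S(w_s)=\rho^2\gamma_\mu\gamma_\nu/S(\ell_s)$.
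\end{proof}

\subsection{Proofs of the theorems}
\begin{proof}[Proof of Theorems~\ref{thm:lower}, \ref{thm:upper} and \ref{thm:gap}]
Decreasing $\mu$ or increasing $\nu$ can only increase the weights, and hence the errors, by Lemma~\ref{lem:var}. The bounds are continuous in $\mu$ and $\nu$. We may therefore assume that $\mu<a$ and $\nu>b$. We combine Lemmas~\ref{lem:worst} and~\ref{lem:key}, using \eqref{eq:S} and \eqref{eq:blaschke}.

\emph{Left Gauss-Radau.} Take $\ell=w^\rr$, $c=-q$ and $k=i$. Then $S(w)=\rho\gamma_\mu$ and $t_k=\rho^{2i+1}$.

\emph{Gauss-Lobatto.} Take $\ell=1$, $c=0$ and $k=i-1$. Then $S(w)=\rho^2\gamma_\mu\gamma_\nu$ and $t_k=\gamma_\nu\rho^{2i}$.

\emph{Right Gauss-Radau.} Take $\ell=w^\lr$, $c=r$ and $k=i$. Then $S(w)=\rho\gamma_\nu$ and $t_k=-\gamma_\nu\rho^{2i+1}/\gamma_\mu$. The rule does not depend on $\mu$, so we may let $\mu\uparrow a$, and then $\gamma_\mu\to1$.

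\emph{Width.} Take $\ell=\ell_s$ and $k=i$. For every $s$ we have $t_k\le\rho^{2i+1}$, and $S(w_s)\le\rho\Gamma$ by Lemma~\ref{lem:mix}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(i) Let $\psi\in[0,\pi]$ be the argument of $z$ on the upper semicircle. The functions
\[
2+2\cos(2i+1)\psi,\qquad 2-2\cos(2i+1)\psi,\qquad 2-2\cos2i\psi
\]
are polynomials in $x(z)$. Their simple zeros are those of $w^\rr$, $w^\lr$ and $w^\lo$, respectively. Each has $k$ double zeros in $(a,b)$, which separate $k+1$ points where it takes its maximum $4$. So each has the form $Kwp^2$ with $p\in\cP_k$, and Lemma~\ref{lem:dual}(a) gives $M_k(w)=4/K$. Evaluating at $z=\rho$ shows that $K$ equals
\[
\rho^{-2i-1}(1+\rho^{2i+1})^2,\qquad \rho^{-2i-1}(1-\rho^{2i+1})^2,\qquad \rho^{-2i}(1-\rho^{2i})^2,
\]
respectively. This settles the three rules. For the width, $\Gamma=1$ and $W_i^\gap\ge W_i^\lr=B_i^\gap$.

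(ii) This follows from Lemma~\ref{lem:worst} and the limit in Lemma~\ref{lem:key}. For the width, use the maximizing $s$ of Lemma~\ref{lem:mix}.

(iii) Comparing values at $a$ and $b$ by means of \eqref{eq:hyp}, we find that on $[a,b]$
\[
w^\lr\ge(x/a-1)\cosh^2\xi,\qquad w^\rr\ge(1-x/b)\cosh^2\eta .
\]
With $m=2i+1$, Lemma~\ref{lem:worst} and part (i) give
\[
W_i^\lr\ge\frac{4\rho^m\cosh^2\xi}{(1-\rho^m)^2},\qquad
W_i^\rr\ge\frac{4\rho^m\cosh^2\eta}{(1+\rho^m)^2},\qquad
W_i^\lo\ge\frac{4\rho^{2i}\cosh^2\xi\cosh^2\eta}{(1-\rho^{2i})^2}.
\]
The Gauss-Radau claims follow from $\cosh^2\xi\ge\gamma_\mu/4$, $\cosh^2\eta\ge\gamma_\nu/4$ and $\gamma_\nu\ge1$. For Gauss-Lobatto, $\gamma_\nu<1/\rho$ gives
\[
\frac{B_i^\lo}{W_i^\lo}\le4\Bigl(\frac{e^\eta}{\cosh\eta}\cdot\frac{1-\rho^{2i}}{1-\rho^{2i-1}}\Bigr)^2
\le4\Bigl(\frac2{1+\rho}\cdot(1+\rho)\Bigr)^2=16 .
\]
For the width, note that $W_i^\gap\ge\max\{W_i^\lr,W_i^\rr\}$ and $\Gamma\le\min\{\gamma_\mu\gamma_\nu,\gamma_\mu+\gamma_\nu\}$. If $\gamma_\nu\le4$, then $B_i^\gap\le4B_i^\lr\le16W_i^\gap$. Otherwise $\rho<1/4$, so $\rho^m<1/64$, and
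\[
B_i^\gap\le4W_i^\lr+4(65/63)^2\,W_i^\rr\le9W_i^\gap.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:delay}]
We multiply test polynomials, as in \cite[Cor.~2.2]{BBL}. Let $\pi\in\cP_j$ attain $\eps_j=E_j(1,\sigma)>0$. Since $\sigma$ has more than $i+j$ atoms, $\sigma'=\pi^2\sigma/\eps_j$ is a probability measure with more than $i$ atoms. The products $\pi p$ with $p\in\cP_k$ show that $E_{k+j}(w,\sigma)\le\eps_jE_k(w,\sigma')$ for each weight. The measure $\sigma'$ does not depend on the weight. So in all four cases,
\[
\eps^\bullet_{i+j}(\sigma)\le\eps_j(\sigma)\,\eps_i^\bullet(\sigma')\le\eps_j(\sigma)\,W_i^\bullet.
\]

For optimality, take any probability measure $\sigma'$ with finitely many, but more than $i$, atoms. Choose distinct $y_1,\dots,y_j\in(a,b)$ outside its support, and let $\pi=\prod_l(1-x/y_l)$. Let $\sigma_n$ be $\pi^{-2}\sigma'$ together with a mass $n\ge1$ at each $y_l$. We need not normalize $\sigma_n$, since this does not affect ratios of errors. We have $E_j(1,\sigma_n)\le1$, so it suffices to show that for each rule
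\[
\liminf_{n\to\infty}E_{k+j}(w,\sigma_n)\ge E_k(w,\sigma').
\]
We may assume that the right side is positive. Then $w\sigma'$ has more than $k$ atoms, so $(\int wp^2d\sigma_1)^{1/2}$ is a norm on polynomials of degree at most $k+j$. The minimizers $p_n$ satisfy $\int wp_n^2\,d\sigma_n\le E_k(w,\sigma')$. Hence they are bounded, and $p_n(y_l)\to0$ for each $l$. Every limit point has the form $\pi p$ with $p\in\cP_k$. Along the corresponding subsequence, the lower limit of $E_{k+j}(w,\sigma_n)$ is at least $\int wp^2d\sigma'\ge E_k(w,\sigma')$.
\end{proof}

\section{Generalization: Stieltjes Functions}\label{app:stieltjes}
\begin{corollary}
Let $f(x)=\int_{[0,\infty)}(x+\tau)^{-1}d\omega(\tau)$, where $\omega\ne0$ is a positive measure and $f$ is finite on $(0,\infty)$. Apply the quadrature rules to $u^\top f(A)u$. Then the three relative errors and the relative width are nonnegative and at most the corresponding $W_i^\bullet\le B_i^\bullet$.
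\end{corollary}
\begin{proof}
The rules are linear in $f$, so it suffices to treat $f(x)=1/(x+\tau)$ and then integrate the resulting inequalities. Let $\sigma_\tau$ be the probability measure proportional to $d\alpha/(x+\tau)$. The proof of Lemma~\ref{lem:var}, with the point $0$ replaced by $-\tau$, shows that the relative error of a rule is
\[
\min_{\deg p\le k,\ p(-\tau)\ne0}\ \frac{\int wp^2\,d\sigma_\tau}{|w(-\tau)|\,p(-\tau)^2}.
\]
Insert the minimizer of $E_k(w,\sigma_\tau)$ given by Lemma~\ref{lem:var}. All zeros of $w$ and of this polynomial are positive, so the denominator is at least $1$. Each error is therefore at most the corresponding error for $1/x$ on the single input $\sigma_\tau$.
\end{proof}

\section{Proofs for Algorithmic Results}\label{app:algo}
\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
We use a resisting oracle in the manner of Nemirovski and Yudin \cite{NY}. We may assume that the algorithm makes exactly $i$ queries. Fix a probability measure $\alpha$ with $i+1$ atoms in $[a,b]$. Its matrices $J_{i+1}$, $J_i^\lr$ and $J_i^\rr$ are tridiagonal and share their first $i$ columns. Their spectra lie in $[\mu,\nu]$, and that of $J_{i+1}$ lies in $[a,b]$. For $H$ any one of the three, put
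\[
A_H=aI+V(H-aI)V^\top,\qquad V=[v_1,\dots,v_{i+1}],
\]
where the orthonormal vectors $v_j$ are chosen during the run.

Let $v_1=u$ be a unit vector. When the $j$th query $f_j$ arrives, choose $v_{j+1}$ orthogonal to $v_1,\dots,v_j$ and $f_1,\dots,f_j$. This is possible because $2j<N$. Only the first $j$ entries of $V^\top f_j$ can be nonzero. Hence the answer $A_Hf_j$ depends only on $f_j$, on $v_1,\dots,v_{j+1}$ and on the first $j$ columns of $H$. It can be given at once, and it is the same for all three choices of $H$.

The algorithm thus returns the same interval on the three matrices. Since $u^\top A_H^{-1}u=e_1^\top H^{-1}e_1$, this interval contains $[g_i^\rr,g_i^\lr]$. The input $(A_{J_{i+1}},u)$ has spectrum in $[a,b]$ and measure $\alpha$. Take the supremum over $\alpha$ and apply Lemma~\ref{lem:worst}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cost}]
By \eqref{eq:gamma}, $\rho\Gamma\le\rho\gamma_\mu+\rho\gamma_\nu\le5a/\mu$. Put $K=5\Delta g\,a/\mu$. For $i\ge1$, Theorem~\ref{thm:gap} gives
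\[
\Pr(T>i)\le\min\{1,\Delta gB_i^\gap\}\le\min\{1,K/\sinh^2i\theta\}.
\]
The right side is nonincreasing in $i$. Therefore
\[
\mathbb E\,T\le1+\frac1\theta\int_0^\infty\min\{1,K/\sinh^2y\}\,dy
=1+\frac{\arsinh\sqrt K+\sqrt{K(K+1)}-K}{\theta}.
\]
The claim follows from $\sqrt{K(K+1)}\le K+\frac12$ and $\theta=2\operatorname{artanh}(\kappa^{-1/2})\ge2/\sqrt\kappa$.
\end{proof}

\end{document}
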